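# The Sample Complexity of Linear Speech-to-Phoneme and Music-to-Score Alignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many labeled recordings are needed to compete with the best linear alignment function. Suppose that $K$ events are aligned with $T$ frames by maximizing a weighted sum of $n$ features, each of which scores the start times separately. We show that the optimal worst-case excess risk after $m$ examples is of order $\sqrt{n(\log T+\log^2K)/m}$, with no margin assumption. Existing counting methods give $\log K\log T$ in place of the sum, and we show that this product becomes necessary once a single duration or tempo feature is added. Our main tool is a new bound on the number of sign patterns of a network of linear comparisons, in which each level costs the logarithm of the fan-in rather than of the size of the network. It is proved by encoding a weight vector with a cascade of hard-margin problems. We also determine the parametric shortest path complexity of thin directed grids up to a polynomial.**

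***Index Terms*—Forced alignment, parametric shortest paths, sample complexity, sample compression, structured prediction.**

## I. Introduction

In this paper we study the alignment functions of Keshet, Shalev-Shwartz, Singer, and Chazan [1]. Such a function predicts the start times of phonemes or notes by maximizing a weighted sum of a few base functions. Decoders of this form remain in use on top of neural representations [2]. The analysis in [1] compares the risk of the learned function with the hinge loss of a reference vector, and depends on the norm of that vector. We ask how many recordings are needed to compete with the best weight vector under the alignment cost itself, and which base functions determine this number. The question matters in particular when the cost is minimized directly [3].

Most generalization bounds for structured prediction depend on a margin [4], [5]. Margin-free bounds that do not depend on the number of labels are known for the zero-one cost [6], but alignment costs give partial credit. For general costs, one counts the outputs that arise as the weights vary [7]. This count is polynomial for a fixed number of small integer features [8]. Acoustic features are real, and the count is then a parametric shortest path problem. With one parameter, a graph with $N$ vertices can have $N^{\Theta(\log N)}$ optimal paths [9]–[11], even if it is planar [12]. The upper bound was recently extended to several parameters [13].

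For alignment, halving the sequence of events as in [9] and counting level by level as in [14] bounds the pseudo-dimension by $O(n\log K\log T)$. One can instead halve the time axis, as in the formulas of [15], but even for one parameter the resulting count is polynomial in $T$ only when $K=O(\log T)$. Gajjar and Radhakrishnan [12, App. C] asked for the true one-parameter count, in the equivalent setting of thin grids.

Our upper bound has two ingredients. The first divides time and events together, so that the depths of the two recursions add. The second counts outputs in any dimension without paying for the whole network at every level. It builds on the classical fact that a hard-margin solution is determined by its support vectors, which yields a compression scheme in the sense of [16]. Our lower bounds use the digit-by-digit idea of [10], [11] and the quadratic link costs of [12]. We give a short construction of this kind that also exposes any chosen bit of the parameter.

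Section II states the problem and the main theorem. Sections III and IV develop the two ingredients, and Section V presents the hard instances. Section VI concludes, and the proofs are in the Appendix.

## II. The Learning Problem

An input is a signal $\bar{\mathbf x}$ of $T$ frames with a sequence $\bar e$ of $K$ events. A timing sequence $\bar y$ consists of integers $1\le y_1<\dots<y_K\le T$, and we set $y_0=0$ and $y_{K+1}=T+1$. We often use the nondecreasing *offsets* $u_k=y_k-k$. The decoder of [1] may also require $y_{k+1}-y_k\le L$ for $0\le k\le K$, where $2\le L\le T$. We write $\mathcal Y_L$ for the set of admissible sequences and assume it is nonempty. The choice $L=T$ imposes no restriction. Logarithms are to base 2.

Given base functions $\boldsymbol\phi=(\phi_1,\dots,\phi_n)$, let

$$f_{\mathbf w}(\bar{\mathbf x},\bar e)=\arg\max_{\bar y\in\mathcal Y_L}\mathbf w\cdot\boldsymbol\phi(\bar{\mathbf x},\bar e,\bar y),$$

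with ties broken lexicographically. A function of $\bar y$ is *frame-level* if it has the form $\sum_k\psi_k(y_k)$, where $\psi_k$ may depend arbitrarily on the input. Five of the seven speech features of [1] and nine of its ten music features are frame-level. These include the framewise classifier score, since with $g_{e_0}=0$,

$$\sum_{k=1}^K\sum_{t=y_k}^{y_{k+1}-1}g_{e_k}(\mathbf x_t)=\sum_{k=1}^K\sum_{t= y_k}^T\big(g_{e_k}(\mathbf x_t)-g_{e_{k-1}}(\mathbf x_t)\big).$$

The remaining features are versions of the *duration* and *tempo* functions

$$\sum_{k=1}^K\ln\mathcal N(y_{k+1}-y_k;\hat\mu_{e_k},\hat\sigma_{e_k}),\qquad\sum_{k=2}^K(\rho_k-\rho_{k-1})^2,\tag{1}$$

where $\mathcal N$ is the normal density and $\rho_k=(y_{k+1}-y_k)/\hat\mu_{e_k}$.

The cost $\gamma(\bar y,\bar y')$ is the fraction of events with $|y_k-y_k'|>\epsilon$, for a fixed integer $\epsilon\ge0$. The risk is the expected cost under a distribution $Q$ on labeled inputs. A learner receives $m$ independent examples and returns any predictor $\hat f$, not necessarily a linear one. Define

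$$\mathcal E_m(\boldsymbol\phi)=\inf_{\text{learner}}\ \sup_Q\Big(\mathbb E\,\mathrm{risk}(\hat f)-\inf_{\mathbf w}\mathrm{risk}(f_{\mathbf w})\Big).$$

*Theorem 1:* Let $n\ge3$, $K\ge2$, $T\ge3(2\epsilon+1)K$, $L=T$, and $m\ge1$.

(a) The supremum of $\mathcal E_m(\boldsymbol\phi)$ over all choices of $n$ frame-level base functions is

$$\Theta\left(\min\left\{1,\sqrt{\frac{n(\log T+\log^2K)}{m}}\right\}\right).$$

(b) If one of the $n$ functions is instead the duration function, or instead the tempo function, with arbitrary parameters, the supremum is

$$\Theta\left(\min\left\{1,\sqrt{\frac{n\log K\log T}{m}}\right\}\right).$$

The constants depend only on $\epsilon$. The upper bounds are attained by minimizing the training cost, and they hold for every $L$ and every cost with values in $[0,1]$.

Part (a) is our main result. The upper bound in (b) also follows from the earlier methods described above. Its lower bound shows that (a) cannot be extended to either function in (1).

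## III. Decomposing the Set of Timing Sequences

A *decomposition* is a rooted tree in which each node is a nonempty set of partial timing sequences on an interval of events. Leaves are singletons. An internal node is a union of *branches*, and each branch is the Cartesian product of at most three children on consecutive intervals. A frame-level score is maximized on a branch by maximizing it on each factor.

The idea is simplest when $L=T$. Divide the range of offsets into $B$ blocks. Branch on the block that contains the middle event, and on the run of events that share this block. The run lives in a range that is $B$ times shorter, and each of the two remaining parts has at most half of the events. Every child therefore makes progress in one of the two directions. The same idea handles a general $L$ when applied to residues modulo $L-1$.

*Lemma 1:* For every integer $B\ge2$, the set $\mathcal Y_L$ has a decomposition with at most $B(K+1)^4$ branches per node and depth at most $\lceil\log_BT\rceil+\lfloor\log K\rfloor+1$.

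With one parameter, the number of leaves bounds the number of linear pieces of the optimal score. With several parameters this fails, because the numbers of optimal solutions of two factors can multiply. The next section overcomes this difficulty.

## IV. A Large Margin Approach to Counting

A *comparison network* on $\mathbb R^n$ has $G$ gates arranged in levels $1,\dots,D$. Each gate has at most $F$ inputs, where $F\ge1$, and these are gates of lower levels. The gates *below* $g$ are its inputs, their inputs, and so on. On a vector $\mathbf w$, gate $g$ outputs

$$s_g(\mathbf w)=\operatorname{sign}(\mathbf a_g(\mathbf w)\cdot\mathbf w)\in\{-1,0,1\},$$

where $\mathbf a_g(\mathbf w)\in\mathbb R^n$ is an arbitrary function of the outputs of the gates below $g$. The list of all outputs is the *pattern* of $\mathbf w$. Counting level by level bounds the number of patterns by $(O(1+G/n))^{nD}$. We remove $D$ from the exponent of $G$.

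### A. A Cascade of Hard-Margin Problems

Positive scaling does not change the pattern. Given $\mathbf w$, let $\mathbf w_{D+1}$ be a positive multiple of it for which every nonzero $\mathbf a_g\cdot\mathbf w_{D+1}$ has absolute value at least 1. Let $V_D$ be the set of all gates and let $A_{D+1}=\emptyset$. For $j=D,\dots,1$, perform the following steps.

1. Let $C_j$ be the set of gates in $A_{j+1}$ of level at most $j$. Freeze $\mathbf a_g$ and $s_g$ at their values on $\mathbf w_{j+1}$, and let $\mathbf w_j$ solve

$$\min_{\mathbf v}\ \tfrac12\|\mathbf v\|^2\quad\text{s.t. for all }g\in V_j:\quad\begin{cases}\mathbf a_g\cdot\mathbf v=s_g&\text{if }g\in C_j\text{ or }s_g=0,\\ s_g\,\mathbf a_g\cdot\mathbf v\ge1&\text{otherwise.}\end{cases}\tag{2}$$

2. Call $g\in V_j$ *tight* if $\mathbf a_g\cdot\mathbf w_j=s_g$. Extend $C_j$ to a set $A_j$ of tight gates whose vectors form a basis of the span of all tight vectors.

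3. Let $V_{j-1}$ be the set of gates of level at most $j-1$ that belong to $A_j$ or lie below a gate of $A_j$.

The *code* of $\mathbf w$ consists of the sets $A_j$ and the signs of their members. The equalities on $C_j$ are what keep the code short. A support vector far below the current level is expensive to name, but it then occupies one of only $n$ places for correspondingly many rounds.

### B. Analysis

*Theorem 2:* A comparison network has at most $(1+G/n)^n(4eF)^{nD}$ patterns.

Combining this with Lemma 1 gives the count that we need.

*Theorem 3:* Fix $n$ frame-level base functions and $m$ inputs, each with at most $K$ events and $T$ frames, where $K,T\ge2$. As $\mathbf w$ ranges over $\mathbb R^n$, the number of distinct $m$-tuples of predictions is at most

$$(1+m/n)^n\big(TK^{\log K}\big)^{O(n)}.$$

Theorem 2 also bears on a question raised in [17]: how do Minkowski sums and convex hulls affect parametric complexity when there are several parameters?

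*Corollary 1:* A polytope in $\mathbb R^n$ given by a formula whose $S\ge2$ leaves are points, and whose operations are Minkowski sum and convex hull of the union, has at most $S^{O(n)}$ vertices. The constant is absolute.

## V. Hard Instances

In this section, a *score* is a function of $\bar y$ and of a real parameter $\lambda$ that is affine in $\lambda$. Let

$$\Lambda_d=\{(i+\tfrac12)2^{-d}:0\le i<2^d\},\qquad\beta_p(\lambda)=\lfloor2^p\lambda\rfloor\bmod2.$$

The bits $\beta_1,\dots,\beta_d$ take all $2^d$ joint values on $\Lambda_d$. A score *displays* $\beta_p$ if there are distinct integers $X_0,X_1$ with $4|X_0-X_1|\le\max\{X_0,X_1\}+1$ such that, for each $\lambda\in\Lambda_d$, the score has a unique maximizer, and this maximizer has $u_k=X_{\beta_p(\lambda)}$ for all $k>K/2$.

### A. Reading Digits

Let $\ell\ge2$, let $q\ge2$ be a power of two, and put $d=(\ell-1)\log q+1$. Fix $1\le p\le d$. With $q_1=\dots=q_{\ell-1}=q$ and $q_\ell=2$, define

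$$h_1=q_12^{p-d}\lambda,\qquad r_j=\lfloor h_j\rfloor,\qquad h_{j+1}=q_{j+1}(h_j-r_j).$$

For $\lambda\in\Lambda_d$ we have $0\le r_j<q_j$ and $h_\ell\equiv2^p\lambda\pmod2$. Hence no $h_j$ is an integer, and $r_\ell=\beta_p(\lambda)$.

For $1\le i<2^\ell$, the *rank* $\nu(i)$ is the $j$ for which $i$ is an odd multiple of $2^{j-1}$. Let $\tau_i=1$ for $i\le2^{\ell-1}$ and $\tau_i=-1$ otherwise. For an integer vector $z=(z_0,\dots,z_{2^\ell-1})$ with $z_0=0$, put $\delta_i=\tau_i(z_i-z_{i-1})$. The *target* $z^\lambda$ is the vector with $\delta_i=r_{\nu(i)}$ for all $i$. Since $\nu(i)=\nu(2^\ell-i)$, its last coordinate is $\beta_p(\lambda)$.

*Lemma 2:* Let $Z$ be a finite set of such vectors that contains all targets. For every sufficiently small $\eta>0$ there are functions $\Psi_i(z_i,\lambda)$, affine in $\lambda$, such that for each $\lambda\in\Lambda_d$ the target is the unique maximizer over $Z$ of

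$$\sum_i\Psi_i(z_i,\lambda)-\sum_i\eta^{\nu(i)}\delta_i^2.\tag{3}$$

### B. From Digits to Alignments

To simulate a term $\delta_i^2$ with frame-level scores we spend up to $q$ events, whereas a duration or tempo function supplies it with two. This accounts for the difference between the last two cases below.

*Lemma 3:* Let $L=T$. In each of the following cases, each of $\beta_1,\dots,\beta_d$ is displayed by a score of the stated kind.

1. If $K\ge2$ and $T\ge3K$: a frame-level score, with $d=\Omega(\log T)$.
2. If $K\ge16$ and $T\ge2K$: a frame-level score, with $d=\ell(\ell-1)+1$ and $\ell=\lfloor\frac12\log K\rfloor$.
3. If $K\ge16$ and $T\ge K^2$: a frame-level score plus the duration function, with $d=\Omega(\log K\log T)$ and with the same $\hat\mu,\hat\sigma$ for all bits. The negative of the tempo function can be used instead.

Finally, let $N(K,T)$ be the largest number of linear pieces, in $\lambda$, of the maximum of a frame-level score over $\mathcal Y_T$. A timing sequence lists the vertical steps of a monotone path in a grid with $K+1$ rows and $T-K+1$ columns, and frame-level scores are exactly the sums of affine edge weights. Thus $N(K,T)$ is the thin-grid complexity of [12].

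*Theorem 4:* For $K\ge16$ and $T\ge2K$,

$$T\,K^{\frac14\log K-\frac52}\le N(K,T)\le T\,K^{O(\log K+\sqrt{\log T})}.$$

In particular, $\log N(K,T)=\Theta(\log T+\log^2K)$. The count is polynomial in $T$ exactly when $\log K=O(\sqrt{\log T})$, and it is $T^{1+o(1)}$ exactly when $\log K=o(\sqrt{\log T})$.

## VI. Conclusion

We found the worst-case sample complexity of linear alignment with frame-level features, up to a constant factor. The length of the signal and the number of events contribute additively. A hard limit on the length of an event preserves the upper bound, while one soft duration or tempo feature makes the two contributions multiply. The two rates differ in order only when $K$ grows and $T$ is superpolynomial in $K$.

Our lower bounds use features of wide dynamic range and $K$ distinct event symbols, so they do not predict the behavior on a particular corpus. We do not know whether the term $\sqrt{\log T}$ in Theorem 4 can be removed.

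## Appendix

### Proof of Lemma 1

Put $P=L-1$. A *subproblem* consists of an interval $[i,j]$ of events, sets $U_i,\dots,U_j\subseteq\{0,\dots,KP\}$ of allowed offsets, and an interval $I$ of $B^r$ integers that contains the residue modulo $P$ of every allowed offset. Its solutions are the sequences with $u_k\in U_k$ and $0\le u_{k+1}-u_k\le P$. Its *index* is $r+\lfloor\log(j-i+1)\rfloor+1$. The set $\mathcal Y_L$ is such a subproblem, with $r=\lceil\log_BT\rceil$.

A subproblem with one solution is a leaf. Otherwise, let $c=\lfloor(i+j)/2\rfloor$. Below we omit empty branches and factors with no events.

If $r=0$, then $u_c$ has at most $K+1$ possible values. For each value, the solutions form the product of a subproblem on $[i,c-1]$, a singleton, and a subproblem on $[c+1,j]$.

If $r\ge1$, split $I$ into $B$ equal intervals. Given a solution, let $J$ be the interval that contains the residue of $u_c$. Let $[a,b]$ be the maximal run of events around $c$ whose residues lie in $J$. The *type* of the solution is $(J,a,b,\lfloor u_a/P\rfloor,\lfloor u_b/P\rfloor)$. There are at most $B(K+1)^4$ types.

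Fix a type with $a>i$. It confines $u_a$ to an interval $W$ of integers with residues in $J$, and it requires the residue of $u_{a-1}$ to lie outside $J$. For any such $u_{a-1}$, the interval $W-u_{a-1}$ contains no multiple of $P$. It therefore lies entirely inside or entirely outside $[0,P]$. The constraint between $u_{a-1}$ and $u_a$ thus restricts $u_{a-1}$ alone. The same holds for $u_{b+1}$. Hence the solutions of each type form a product of subproblems on $[i,a-1]$, $[a,b]$, and $[b+1,j]$, with residue intervals $I$, $J$, and $I$.

In both cases the outer factors have at most half of the events. Every child is therefore a leaf or has smaller index, and the depth is at most the index of the root. ■

### Proof of Theorem 2

*The cascade is well defined.* We show by downward induction that $\mathbf w_{j+1}$ is feasible in (2) and that the vectors of $C_j$ are linearly independent. For $j=D$ this holds by scaling. Assume it for $j$. The set $V_j$ contains every gate below its members. Induction on the level then shows that every feasible vector has the frozen values of $\mathbf a_g$ and $s_g$ on $V_j$. In particular,

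$$\mathbf a_g(\mathbf w_j)=\mathbf a_g(\mathbf w_{j+1}),\qquad s_g(\mathbf w_j)=s_g(\mathbf w_{j+1})\qquad(g\in V_j).\tag{4}$$

Since $V_{j-1}\subseteq V_j$ and $C_{j-1}\subseteq A_j\cap V_{j-1}$, the claim follows for $j-1$.

*The code determines the pattern.* The vector $\mathbf w_j$ lies in the span of the tight vectors. Otherwise, slightly shrinking its orthogonal component would preserve feasibility and reduce its norm. So $\mathbf w_j$ is the unique vector in the span of $\{\mathbf a_g:g\in A_j\}$ that satisfies $\mathbf a_g\cdot\mathbf w_j=s_g$ on $A_j$.

These $\mathbf a_g$ depend only on the outputs of the gates in $V_{j-1}$. For $j=1$ this set is empty. For $j>1$, (4) shows that the outputs can be computed from $\mathbf w_{j-1}$. The code thus determines $\mathbf w_1,\dots,\mathbf w_D$ in turn, and $\mathbf w_D$ has the pattern of $\mathbf w$.

*There are few codes.* A code is specified by the signed sets $N_j=A_j\setminus C_j$, because a retained gate keeps its sign by (4). A gate of level $i$ in $N_j$ belongs to exactly the sets $A_j,\dots,A_i$. Hence

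$$\sum_{j=1}^D\sum_{g\in N_j}\big(j+1-\mathrm{level}(g)\big)=\sum_{j=1}^D|A_j|\le nD.\tag{5}$$

Let $\theta=1/(4F)$ and $\omega=n/(n+G)$. Give a code the weight

$$\omega^{|N_D|}\prod_{j=1}^D\prod_{g\in N_j}\theta^{\,j+1-\mathrm{level}(g)}.$$

By (5), every code has weight at least $\omega^n\theta^{nD}$.

We now bound the total weight, choosing $N_D,\dots,N_1$ in this order. The sum over the signed sets $N_D$ contributes a factor of at most $(1+3\theta\omega)^G\le e^n$. For $j<D$, the earlier choices determine $A_{j+1}$ and $V_j$. A gate of level at most $j+1$ has at most $F^{j+1-i}$ gates of level $i$ equal to it or below it. So $V_j$ has at most $nF^{j+1-i}$ gates of level $i$, and the sum over the signed sets $N_j$ contributes at most

$$\prod_{g\in V_j}\big(1+3\theta^{\,j+1-\mathrm{level}(g)}\big)\le\exp\Big(3n\sum_{t\ge1}4^{-t}\Big)=e^n.$$

The total weight is at most $e^{nD}$. Dividing by $\omega^n\theta^{nD}$ proves the theorem. ■

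### Proof of Theorem 3

Suppose that each input has a decomposition of depth at most $D$, with at most $M\ge2$ branches per node. Call an element of a node or branch *best* if it is the lexicographically first maximizer of the score. The best element of a branch is the concatenation of the best elements of its factors.

For each internal node, create one gate for each ordered pair of its branches, equal pairs included. The vector of the gate is the difference between the feature sums of the best elements of the two branches. Its inputs are the gates of the at most six children involved, and its level is $D$ minus the depth of the node. By induction, the best element of a node is determined by the outputs of its gates and of the gates below them.

This is a comparison network with $F=6M^2$ and $G\le mM^2(3M)^D$, and its pattern determines all predictions. By Theorem 2, the number of tuples of predictions is at most

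$$(1+m/n)^nM^{O(nD)}.\tag{6}$$

Lemma 1 with $B=K$ gives $D\log M=O(\log T+\log^2K)$. ■

### Proof of Corollary 1

Polytopes form a commutative semiring under the two operations. Using only the semiring laws, a formula with $S$ leaves can be rewritten with binary operations and depth $O(\log S)$ [18]. At each convex hull, place a gate that compares the maximizers selected by its two arguments, with ties going to the first. At each sum, place a gate with $\mathbf a_g=\mathbf 0$. The pattern determines a maximizer at the root, and every vertex is the unique maximizer for some $\mathbf w$. Apply Theorem 2 with $F=2$, $D=O(\log S)$, and $G\le2^D$. ■

### Proof of Lemma 2

We use the following fact here and below. On a finite set, and for finitely many values of $\lambda$, maximizing $\sum_j\eta^j\Gamma_j$ with small $\eta>0$ amounts to maximizing $\Gamma_1$, then $\Gamma_2$ among the maximizers, and so on. We say that the $\Gamma_j$ are applied *in order of priority*.

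Write $h_j=\alpha_j\lambda-\sum_{t<j}\alpha_{jt}r_t$, with coefficients that do not depend on $\lambda$. Let

$$R_i=\tfrac12\tau_i(z_i^2-z_{i-1}^2)=\delta_i\,\frac{z_i+z_{i-1}}2,$$

$$\Gamma_j=\sum_{i:\,\nu(i)=j}\Big(2\alpha_j\lambda\delta_i-2\sum_{t<j}\alpha_{jt}\tau_i\big(R_{i+2^{t-1}}-R_{i-2^{t-1}}\big)-\delta_i-\delta_i^2\Big).$$

Then $\sum_j\eta^j\Gamma_j$ has the form (3). We claim that, after the first $j$ priorities, the surviving vectors are exactly those with $\delta_i=r_{\nu(i)}$ whenever $\nu(i)\le j$.

Assume this for $j-1$, and let $\nu(i)=j>t$. The indices $i\pm2^{t-1}$ have rank $t$, and every index strictly between them, other than $i$, has smaller rank. On the survivors, therefore,

$$\tau_i\big(R_{i+2^{t-1}}-R_{i-2^{t-1}}\big)=r_t\delta_i+\text{a function of }\lambda\text{ alone}.$$

Up to a function of $\lambda$ alone, $\Gamma_j$ then equals $\sum_{\nu(i)=j}(2h_j\delta_i-\delta_i-\delta_i^2)$. Passing from $\delta-1$ to $\delta$ changes a summand by $2(h_j-\delta)$, so its unique integer maximizer is $r_j$. The target is a survivor that attains all these maxima, which proves the claim. The case $j=\ell$ is the lemma. ■

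### Proof of Lemma 3

*Case 1.* Let $d=\lfloor\log(T-K+1)\rfloor-1\ge1$, $X_1=2^{d+1}-1$, and $X_0=X_1-2^{d-1}$. Choose an injection $\pi:\Lambda_d\to\{0,\dots,X_1\}$ with $\pi(\lambda)>X_0$ exactly when $\beta_p(\lambda)=1$. Apply the following in order of priority:

- require $u_1\in\pi(\Lambda_d)$;
- give $u_1=\pi(\lambda')$ the score $2\lambda\lambda'-\lambda'^2$;
- require $u_k\in\{X_0,X_1\}$ for all $k\ge2$;
- minimize $\sum_ku_k$.

All four are frame-level. They yield $u_1=\pi(\lambda)$ and $u_k=X_{\beta_p(\lambda)}$ for $k\ge2$.

*Case 2.* Take $q=2^\ell$ and $H=(2^{\ell-1}-1)(q-1)$, so that $4\le H+1\le K/2$. Divide the first $2H+1$ frames into consecutive blocks, where block $i$ has $q_{\nu(i)}-1$ frames. If $\tau_i=1$, mark the frames of block $i$ that are start times. If $\tau_i=-1$, mark those that are not. Let $\delta_i$ be the number of marked frames in block $i$, and let $z$ be the corresponding vector.

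Up to a constant, $z_i$ is the number of start times in the first $i$ blocks. Any function $g$ of the number of start times up to frame $t$ is frame-level, since it equals

$$g(0)+\sum_k\mathbf 1[y_k\le t]\big(g(k)-g(k-1)\big).$$

In (3), replace $\delta_i^2$ by the sum of $2s-1$ over the marked positions $s$ of block $i$, numbered from 1. This sum is frame-level. It is at least $\delta_i^2$, with equality exactly when the marked frames come first.

Consider the marking that has $z=z^\lambda$ and puts the marked frames first. It contains $H+\beta_p(\lambda)$ start times, and it extends to a timing sequence because $T\ge2K$. By Lemma 2, the maximizers are exactly the sequences with this marking. At a lower priority, minimize $\sum_ky_k$. The remaining events then start at consecutive frames from $2H+2$ on. Hence $u_k=H+1-\beta_p(\lambda)$ for all $k>K/2$.

*Case 3.* Let $\ell=\lfloor\log K\rfloor-2$, and let $q$ be the largest power of two not exceeding $T/K$. Then $d=\Omega(\log K\log T)$. Take $e_k=k$. For $0\le i<2^\ell$, let group $i$ consist of events $2i+1$ and $2i+2$, and add all later events to the last group.

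Require that $u_1=0$ and that offsets be constant within groups. This is enforced by subtracting a large multiple of the frame-level function $u_1+\sum(u_{k+1}-u_k)$, where the sum runs over neighbors in the same group. Write the offset of group $i$ as $iq+z_i$. The targets are feasible, since their offsets increase from group to group and end at $(2^\ell-1)q+\beta_p(\lambda)\le T-K$.

For $1\le i<2^\ell$, event $2i$ now lasts $q+1+\tau_i\delta_i$ frames. Every other event except the last lasts one frame. Up to frame-level terms, the duration function is therefore $-\sum_i\delta_i^2/(2\hat\sigma_{2i}^2)$, and the tempo function is $\sum_i2\delta_i^2/\hat\mu_{2i}^2$. Choose one $\eta$ that is small enough for all $p$, and choose $\hat\sigma$ or $\hat\mu$ so that the $i$th coefficient has absolute value $\eta^{\nu(i)}$. Adding a frame-level score then gives (3). The last group contains all $k>K/2$ and displays the bit. ■

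### Proof of Theorem 1

*Upper bounds.* For a class of $[0,1]$-valued functions of pseudo-dimension $\Delta$, the expected uniform deviation between empirical and true means is $O(\sqrt{\Delta/m})$ [19]. If the costs of the functions $f_{\mathbf w}$ pseudo-shatter $\Delta$ examples, Theorem 3 gives

$$\Delta/n\le\log(1+\Delta/n)+O(\log T+\log^2K).$$

Hence $\Delta=O(n(\log T+\log^2K))$, which proves the upper bound in (a).

For (b), branch on the start times of two adjacent middle events, or of the only event if one remains. Each term of (1) involves at most three consecutive start times, so the two sides can then be optimized separately. The proof of (6) applies with $M=T^2$ and $D\le\log K+1$, and gives $\Delta=O(n\log K\log T)$.

*Lower bounds.* Put $\kappa=2\epsilon+1$ and apply Lemma 3 with $T'=\lfloor T/\kappa\rfloor$ frames. Multiply all start times and the parameters $\hat\mu,\hat\sigma$ by $\kappa$, and exclude other start times by a large frame-level penalty. Rounding affects only a term that depends on $y_K$, which a frame-level score cancels. A predicted time is within $\epsilon$ of at most one multiple of $\kappa$. We may therefore work in the original units, with $\epsilon=0$.

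Let $e_k=k$, let each frame be a $K\times n$ matrix, and let the $j$th frame-level base function be $\sum_k\mathbf x_{y_k}(k,j)$. Every tuple of frame-level functions is then realized by some signal.

For (a), use whichever of Cases 1 and 2 applies and has the larger $d$, so that $d=\Omega(\log T+\log^2K)$. For each $a\le n-1$ and $p\le d$, take a score that displays $\beta_p$ and form an input as follows. Its $a$th base function is the coefficient of $\lambda$, its $n$th is the constant part, and the others vanish. The vectors $\mathbf w=(\lambda_1,\dots,\lambda_{n-1},1)$ realize every assignment of bits to these $N_0=(n-1)d$ inputs.

For (b), use Case 3 with $\mathbf w=(\lambda_1,\dots,\lambda_{n-2},1,\pm1)$ and $N_0=(n-2)d$. If $K<16$ or $T'<K^2$, the two rates have the same order, and we instead use Cases 1 and 2 with the last weight equal to zero.

We finish with Assouad's method. Let $\alpha=\frac18\min\{1,\sqrt{N_0/m}\}$. For each assignment of bits, define $Q$ by choosing an input uniformly and labeling it as follows. Let $b$ be its bit, $X^+=\max\{X_0,X_1\}$, and $X^-=\min\{X_0,X_1\}$. All events $k\le K/2$ receive a common offset $\xi$, uniform on $\{0,\dots,X^+\}$. All other events receive a common offset $\zeta$:

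- if $\xi>X^-$, then $\zeta=X^+$;
- if $\xi<X^+-X^-$, then $\zeta=X^-$;
- otherwise, $\zeta=X_b$ with probability $\frac12+\alpha$ and $\zeta=X_{1-b}$ with probability $\frac12-\alpha$.

Always $\xi\le\zeta$, so the label is a timing sequence. The first two cases are disjoint and have the same probability, which is at most $\frac14$. Hence $\Pr[\zeta=X_b]\ge\frac12+\frac\alpha2$.

Compare any predictor with the $f_{\mathbf w}$ that realizes the assignment. On an event $k\le K/2$, the function $f_{\mathbf w}$ is correct with probability $1/(X^++1)$, which is optimal. On any other event, a prediction different from $X_b$ has error probability larger than that of $f_{\mathbf w}$ by at least $\alpha$. The excess risk is thus at least $\alpha/2$ times the fraction of pairs, consisting of an input and an event $k>K/2$, on which the predictor misses $X_b$.

Flipping one bit changes the law of the sample by a Kullback–Leibler divergence of at most $16\alpha^2m/N_0\le\frac14$. By Pinsker's inequality, the total variation distance is less than $\frac12$. For a uniformly random assignment, each pair is therefore missed with probability at least $\frac14$. Some assignment then has expected excess risk at least $\alpha/8$. ■

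### Proof of Theorem 4

The number of pieces of a sum or maximum of convex piecewise linear functions of one variable is at most the sum of their numbers of pieces. So $N(K,T)$ is at most the number of leaves of a decomposition. Apply Lemma 1 with $B=\lceil T^{1/r}\rceil$, where $r=\lceil\sqrt{\log T}\rceil$. With $k=\lfloor\log K\rfloor+1$, the number of leaves is at most

$$\big(6T^{1/r}(K+1)^4\big)^{r+k}=T\,K^{O(\log K+\sqrt{\log T})}.$$

For the lower bound, take Case 2 of Lemma 3 with $p=d$ and $2K$ frames. Distinct points of $\Lambda_d$ have distinct targets, so there are $2^d$ distinct unique maximizers. Place $\lfloor T/(2K)\rfloor$ copies one after another, and let copy $c$ use the parameter $\lambda-2c$. At higher priorities, exclude the unused frames and then give each start time in copy $c$ the score $2\lambda(2c+\frac12)-(2c+\frac12)^2$. For $\lambda\in2c+\Lambda_d$, all events then lie in copy $c$.

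Distinct unique maximizers give distinct pieces. Since $\ell\ge\frac12\log K-1$,

$$N(K,T)\ge\frac{T}{4K}\,2^{\ell(\ell-1)+1}\ge T\,K^{\frac14\log K-\frac52}.\qquad■$$

## References

[1] J. Keshet, S. Shalev-Shwartz, Y. Singer, and D. Chazan, "A large margin algorithm for speech-to-phoneme and music-to-score alignment," *IEEE Trans. Audio, Speech, Lang. Process.*, vol. 15, 2007.

[2] R. Weber, M. Zehavi, R. Rousso, and J. Keshet, "Multilingual word-level forced alignment with self-supervised representations and learned dynamic programming," arXiv:2606.10675, 2026.

[3] D. McAllester, T. Hazan, and J. Keshet, "Direct loss minimization for structured prediction," in *Proc. NIPS*, 2010.

[4] B. Taskar, C. Guestrin, and D. Koller, "Max-margin Markov networks," in *Proc. NIPS*, 2003.

[5] C. Cortes, V. Kuznetsov, M. Mohri, and S. Yang, "Structured prediction theory based on factor graph complexity," in *Proc. NIPS*, 2016.

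[6] A. Daniely and S. Shalev-Shwartz, "Optimal learners for multiclass problems," in *Proc. COLT*, 2014.

[7] M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, and E. Vitercik, "How much data is sufficient to learn high-performing algorithms?" in *Proc. STOC*, 2021.

[8] L. Pachter and B. Sturmfels, "Parametric inference for biological sequence analysis," *Proc. Natl. Acad. Sci. USA*, vol. 101, 2004.

[9] D. Gusfield, "Sensitivity analysis for combinatorial optimization," Ph.D. dissertation, Univ. California, Berkeley, 1980.

[10] P. J. Carstensen, "The complexity of some problems in parametric linear and combinatorial programming," Ph.D. dissertation, Univ. Michigan, 1983.

[11] K. Mulmuley and P. Shah, "A lower bound for the shortest path problem," *J. Comput. Syst. Sci.*, vol. 63, 2001.

[12] K. Gajjar and J. Radhakrishnan, "Parametric shortest paths in planar graphs," in *Proc. FOCS*, 2019; full version arXiv:1811.05115.

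[13] S. Chillara, K. Gajjar, and N. Raja, "Shortest paths with linear edge weights," preprint, 2026.

[14] P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian, "Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks," *J. Mach. Learn. Res.*, vol. 20, 2019.

[15] P. Hrubeš and A. Yehudayoff, "Homogeneous formulas and symmetric polynomials," *Comput. Complexity*, vol. 20, 2011.

[16] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[17] "Polyhedral structures for parametric linear programs," arXiv:2612.23316, 2026.

[18] R. Brent, D. Kuck, and K. Maruyama, "The parallel evaluation of arithmetic expressions without division," *IEEE Trans. Comput.*, vol. C-22, 1973.

[19] Y. Li, P. M. Long, and A. Srinivasan, "Improved bounds on the sample complexity of learning," *J. Comput. Syst. Sci.*, vol. 62, 2001.
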